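# The Optimal Error Rate of Reflective Policy Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Policy Optimization (RPO) bounds the gain of a policy update using $k$ state-action pairs, each drawn from the discounted visitation distribution that follows the previous one. The remainder bound of its expansion is proportional to $\kappa^{k+1}$, where $\kappa=\gamma\epsilon/(1-\gamma)$ and $\epsilon$ is the $\ell_1$ size of the update. It therefore decays only when $\kappa<1$. This paper determines the best worst-case rate among all surrogates that know the exact law of these pairs through their actions, action probabilities, rewards and action values, but see neither state names nor time stamps. The rate is
$$\theta=\frac{(1+\kappa)^2-1}{(1+\kappa)^2+1}.$$
For $\kappa\ge1$, a small constant normalized error needs $\Theta(\kappa^2)$ ratios. A fixed linear combination of RPO's reflective terms, evaluated at mixture policies, attains the rate. The Taylor terms from which RPO removes the "1", evaluated at the same mixtures, need order $\exp(\Omega(1/\sqrt{1-\gamma}))$ for fixed $\epsilon\le1$. All results concern exact expectations.

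## 1. Introduction

On-policy methods such as TRPO (Schulman et al., 2015) and PPO (Schulman et al., 2017) judge a new policy by a surrogate with one importance ratio. Tang et al. (2020) extend this surrogate to a Taylor series, whose terms multiply centered ratios $r_t-1$ along a chain of sampled state-action pairs. Gan et al. (2024) tighten the remainder of that series. They also remove the "1" from each factor and prove a policy improvement bound for the resulting *reflective* terms.

The Taylor remainder bound decays only for updates smaller than $(1-\gamma)/\gamma$, and the penalty of the reflective bound never tends to zero. How much can a chain of $k$ pairs reveal about a policy update, and does removing the "1" help?

To see the obstacle, consider a corridor of random length that ends at a door. Every left turn in the corridor switches whether the door opens on a treasure or on a cliff. The chain records only a $1-\gamma$ fraction of the steps and does not say how many were skipped. If the length and the initial setting of the door are suitably distributed, the first $k$ records say nothing about the effect of turning left more often. We show that this effect can remain large until $k$ is of the order of the *square* of the effective horizon.

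We prove this lower bound for every use of the recorded information, including nonlinear and clipped ones. We then construct a surrogate with the same exponential rate, which converges for updates of every size. To our knowledge, the remainder of Gan et al. is the best published $\ell_1$ guarantee for this sampling scheme, and no lower bound for the scheme has been published.

The results also give a precise reason to remove the "1". Reflective terms attain the optimal rate, while Taylor terms can require an order exponential in the square root of the horizon. The reflective terms must be evaluated at several policies to obtain this benefit: no reweighting of their values at the new policy alone converges in the worst case.

## 2. Preliminaries

### 2.1 Markov Decision Process

We consider finite MDPs with transitions $P$, initial distribution $\rho_0$, discount $\gamma\in(0,1)$ and rewards $|R|\le R_{\max}$. The current policy $\hat\pi$ has full support. The new policy $\pi$ satisfies $\|\pi-\hat\pi\|_1\le\epsilon$, where $0<\epsilon<2$ and $\|m\|_1=\max_s\sum_a|m(a|s)|$. With $\eta$ the expected discounted return, the *gain* is $\Delta=\eta(\pi)-\eta(\hat\pi)$.

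For any complex array $m(a|s)$, put
$$P_m(s,s')=\sum_a m(a|s)P(s'|s,a),\qquad A_m(s)=\sum_a m(a|s)A^{\hat\pi}(s,a),$$
and define $R_m$ in the same way. Then $A_{\hat\pi}=0$. The identity of Kakade and Langford (2002) reads
$$\Delta=\rho_0(I-\gamma P_\pi)^{-1}A_\pi. \tag{1}$$
Throughout, $k\ge1$ and
$$\kappa=\frac{\gamma\epsilon}{1-\gamma},\qquad \lambda=\frac{\kappa}{2+\kappa},\qquad \theta=\frac{2\lambda}{1+\lambda^2}=\frac{(1+\kappa)^2-1}{(1+\kappa)^2+1},$$
$$B=\frac{R_{\max}}{\gamma(1-\gamma)},\qquad \chi_k=1+\frac{k}{(1+\kappa)^2}.$$

### 2.2 The Reflective Chain

Let $G=(1-\gamma)(I-\gamma P_{\hat\pi})^{-1}$. The chain of Gan et al. draws
$$s_0\sim\rho_0G,\qquad a_t\sim\hat\pi(\cdot|s_t),\qquad s_{t+1}\sim P(\cdot|s_t,a_t)G.$$
Equivalently, run $\hat\pi$ from $\rho_0$ and keep each time step independently with probability $1-\gamma$. The chain is the sequence of kept pairs.

With $r_t=\pi(a_t|s_t)/\hat\pi(a_t|s_t)$, the Taylor and reflective terms are
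$$L_i(\pi)=\mathbb E\Big[\prod_{t<i}(r_t-1)\,r_i\,A^{\hat\pi}(s_i,a_i)\Big],\qquad \hat L_i(\pi)=\mathbb E\Big[\prod_{t\le i}r_t\,A^{\hat\pi}(s_i,a_i)\Big].$$
For $\alpha_i=\gamma^i/(1-\gamma)^{i+1}$, Theorem 3.2 and Corollary 3.3 of Gan et al. give
$$\Big|\Delta-\sum_{i<k}\alpha_iL_i(\pi)\Big|\le B\kappa^{k+1}. \tag{2}$$

The *record* of a pair $(s,a)$ is
$$\big(a,\ \hat\pi(\cdot|s),\ \pi(\cdot|s),\ R(s,\cdot),\ Q^{\hat\pi}(s,\cdot)\big).$$
The *$k$-view* is the joint law of the first $k$ records of the chain. A *$k$-ratio surrogate* is any real function of the $k$-view and of $\gamma,\epsilon,R_{\max}$. This class contains all functions of the first $k$ Taylor and reflective terms, and all their clipped versions on this chain. Its optimal error is
$$\mathcal E_k=\inf_S\ \sup\ |\Delta-S|,$$
where $S$ ranges over $k$-ratio surrogates and the supremum is over the MDPs and policies of Section 2.1.

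State names are left out for a reason. With them, the law of two pairs gives $P(\cdot|s,a)G$ on reachable states. This determines $G=(1-\gamma)I+\gamma P_{\hat\pi}G$ and then $P$, so the surrogate could simply solve the model.

## 3. The Generating Function of the Surrogates

The reflective terms extend to complex arrays by $\hat L_i(m)=\rho_0G(P_mG)^iA_m$, a homogeneous polynomial of degree $i+1$. For $\|\nu\|_1<1$, define
$$\Phi(\nu)=\rho_0(I-P_\nu)^{-1}A_\nu .$$

**Lemma 3.1.** *We have $\Phi(\gamma\pi)=\gamma\Delta$ and $L_i(\pi)=\hat L_i(\pi-\hat\pi)$. If $\|m\|_1<1-\gamma$, then*
$$\Phi(\gamma\hat\pi+m)=\sum_{i\ge0}\frac{\hat L_i(m)}{(1-\gamma)^{i+1}}. \tag{3}$$

See Appendix A.1 for the proof.

Bounding the gain thus amounts to continuing $\Phi$ from $\gamma\hat\pi$ to $\gamma\pi$. The Taylor terms are the derivatives of $\Phi$ in directions that preserve total mass. The reflective terms also contain the direction that changes the mass, which acts as a change of discount.

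Theorem 4.1 of Gan et al. uses these derivatives in the single direction $m=\pi$. That direction alone is not enough.

**Theorem 3.2.** *For every $\gamma$ and $\epsilon$, there are a five-state MDP and policies with $\|\pi-\hat\pi\|_1=\epsilon$ such that*
$$\hat L_i(\pi)=0\ \text{ for all } i\ge0,\qquad \Delta=-B\lambda^2\le-\tfrac19B\min(\kappa,1)^2 .$$

See Appendix A.4 for the proof.

Consider any valid bound $\Delta\ge\sum_iw_i\hat L_i(\pi)-C$ whose penalty depends only on $\gamma,\epsilon,R_{\max}$ and the weights. For $\kappa\le1$, it must have $C\ge B\kappa^2/9$, while (2) with one ratio already gives $B\kappa^2$. For $\kappa\ge1$, it must have $C\ge B/9$, while $\Delta\ge-2B$ always holds.

## 4. Optimal Reflection

We now use more directions. Put $\delta=\epsilon/2$, and let $\mu_0(\cdot|s)$ be $\min\{\pi(\cdot|s),\hat\pi(\cdot|s)\}$ normalized to total mass one. This minimum has mass at least $1-\delta$, so the equations
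$$\hat\pi=(1-\delta)\mu_0+\delta\mu_1,\qquad \pi=(1-\delta)\mu_0+\delta\mu_2$$
define policies $\mu_1$ and $\mu_2$. With $D=1-\gamma+\gamma\delta$, define
$$x(z)=\frac{\lambda-z}{1-\lambda z},\qquad u(x)=\frac{(\lambda+x)(1+\lambda x)}{2(1+\lambda^2)},$$
$$\nu(z)=\gamma(1-\delta)\mu_0+D\,u(x(z))\,\mu_1+D\,u(-x(z))\,\mu_2. \tag{4}$$
Since $x(0)=\lambda$, $x(\theta)=-\lambda$ and $D\lambda=\gamma\delta$, we have $\nu(0)=\gamma\hat\pi$ and $\nu(\theta)=\gamma\pi$. Between these two points the mass of $\nu(z)$ is below $\gamma$. The path shortens the horizon while it changes the policy, and then restores it.

Our surrogate is a truncated series along this path:
$$h(z)=\Big(\frac{1-\theta^2}{1-\theta z}\Big)^2\Phi(\nu(z))=\sum_{j\ge0}h_jz^j,\qquad S_k=\frac1\gamma\sum_{j=0}^kh_j\theta^j. \tag{5}$$

**Theorem 4.1.** *The surrogate $S_k$ is a real linear combination of the values $\hat L_i(\mu)$, where $i<k$ and $\mu$ ranges over mixtures of $\mu_0,\mu_1,\mu_2$ with weights in $\{0,1/k,\dots,1\}$. The combination depends only on $\gamma,\epsilon,k$. In particular, $S_k$ is a $k$-ratio surrogate. For all MDPs and policies of Section 2.1,*
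$$|\Delta-S_k|\le150\,\chi_k\,B\,\theta^{k+1}.$$

See Appendix A.2 for the proof.

Note that $\theta<\min(\kappa,1)$. For example, $\gamma=0.99$ and $\epsilon=0.1$ give $\kappa=9.9$ and $\theta\approx0.983$. The improvement bound $\Delta\ge S_k-150\chi_kB\theta^{k+1}$ therefore certifies every strictly better policy once $k$ is large enough.

Our main result is that no use of the $k$-view has a better rate.

**Theorem 4.2.** *For every $\gamma,\epsilon,k$, there are two finite three-action MDPs and state-independent policies with $\|\pi-\hat\pi\|_1\le\epsilon$ that have the same $k$-view and opposite gains, with*
$$|\Delta|\ge\frac{B\,\theta^{k+1}}{20\sqrt{\chi_k}}.$$

See Appendix A.5 for the proof.

On the MDP with positive gain, every valid improvement bound computed from the $k$-view must report at most $-|\Delta|$.

**Corollary 4.3.** *For all $\gamma$ and $\epsilon$, $\lim_{k\to\infty}\mathcal E_k^{1/k}=\theta$. If $\kappa\ge1$ and $0<\zeta\le1/100$, the least $k$ with $\mathcal E_k\le\zeta B$ is $\Theta(\kappa^2\log(1/\zeta))$, with absolute constants.*

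The calculation is at the end of Appendix A.5.

### 4.1 Inside the Clipping Range

The policies in Theorem 4.2 have large ratios, whereas RPO clips its ratios near one. The quadratic dependence on the horizon persists inside the clipping range, up to logarithms.

**Theorem 4.4.** *Let $\epsilon\le1$ and suppose that*
$$K_0=\frac{\epsilon^2}{5(1-\gamma)\big(2+\ln\frac1{1-\gamma}\big)}\ge2 .$$
*For every $k\le K_0^2$, there are two finite two-action MDPs and policies with all ratios in $[1-\epsilon,1+\epsilon]$ that have the same $k$-view and opposite gains, with*
$$|\Delta|\ge\frac{\epsilon R_{\max}}{100(1-\gamma)}.$$

See Appendix A.6 for the proof.

In the same range, keeping the "1" is far more costly.

**Theorem 4.5.** *Let $\epsilon\le1$ and*
$$k\le\frac14\exp\Big(\frac{\gamma\epsilon}{2\sqrt{1-\gamma}}\Big).$$
*There are a finite two-action MDP and state-independent policies with ratios $1\pm\epsilon$ such that $L_i(\mu)=0$ for all $i<k$ and all state-independent policies $\mu$, while*
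$$\Delta\ge\frac{\epsilon R_{\max}}{6(1-\gamma)}.$$

See Appendix A.7 for the proof.

In this example, every mixture used in Theorem 4.1 is state-independent. Negating the rewards leaves these Taylor terms at zero and reverses the gain, so no function of them can estimate it. For fixed $\epsilon$ and $\gamma\to1$, reflective terms of order $O((1-\gamma)^{-2})$ thus achieve an accuracy for which Taylor terms at the same policies need order $\exp(\Omega((1-\gamma)^{-1/2}))$.

**Comparison with multi-step RL.** Per-decision importance sampling (Precup et al., 2000) on the first $k$ advantages of a trajectory has error at most $2\gamma^kR_{\max}/(1-\gamma)$. It needs only $O(1/(1-\gamma))$ ratios for a constant normalized error. Retrace (Munos et al., 2016) and the forward traces of Yoon et al. (2026) also use consecutive steps. Corollary 4.3 shows that geometric gaps of unrecorded length cost an extra factor of the horizon for fixed $\epsilon$. The experiments of Gan et al. use adjacent pairs; our lower bounds concern the chain in which their theorems are stated.

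**Comparison with TayPO and other local bounds.** Tang et al. (2020) expand in the policy, and Tang et al. (2021) expand in the discount. Lemma 3.1 shows that reflective terms do both at once. Li et al. (2025) sharpen one-ratio bounds in finite horizons. A recent preprint (arXiv:2612.49488) studies which order of exact derivatives identifies optimal decisions in finite horizons. Its derivatives are indexed by individual policy coordinates, which the $k$-view does not provide.

**Origin of the tools.** The chain is a deletion channel applied to a trajectory. Complex-analytic arguments for such channels come from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017) and trace reconstruction (De et al., 2017; Nazarov and Peres, 2017). The curve $(u(x),u(-x))$ is one of the complex geodesics of the $\ell_1$ ball described by Jarnicki et al. (1993). The theorem of Lempert (1981) suggested that the upper and lower rates should agree. Our proofs do not invoke these results.

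## 5. Conclusive Remarks

The base $\kappa$ in the remainder of Gan et al. can be lowered to $\theta$, and no function of the $k$-view can lower it further. Their reflective terms suffice to reach this limit, and their Taylor terms at the same policies can be exponentially worse. Our upper and lower bounds differ by a factor $O(\chi_k^{3/2})$, which we have not closed. We have also not bounded the variance of $S_k$, so Theorem 4.1 makes no claim about sample efficiency.

## A. Proof

By scaling, take $R_{\max}=1$. Write $q=1-\gamma$. We will use
$$D=q+\gamma\delta=1-\gamma(1-\delta)=\frac{q}{1-\lambda},\qquad \frac{\delta}{qD}=B\lambda .$$

### A.1 Proof of Lemma 3.1

The first identity is (1). The second follows from $A_{\hat\pi}=0$. If $\|m\|_1<q$, then $\|P_mG/q\|_\infty<1$, and
$$(I-\gamma P_{\hat\pi}-P_m)^{-1}=\sum_{i\ge0}q^{-i-1}G(P_mG)^i .$$
Multiplying by $\rho_0$ on the left and by $A_{\gamma\hat\pi+m}=A_m$ on the right gives (3). ∎

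### A.2 The upper bound

**Lemma A.1.** *The function $\Phi(\nu(z))$ is holomorphic for $|z|<1$, and*
$$|\Phi(\nu(z))|\le\frac6q\cdot\frac{|1-\theta z|}{1-|z|^2}.$$

*Proof.* Write $x=x(z)$ and $\nu=\nu(z)$, so $|x|<1$. The inequality $2ab\le a^2+b^2$ and the parallelogram law give
$$|\lambda+x||1+\lambda x|+|\lambda-x||1-\lambda x|\le(1+\lambda^2)(1+|x|^2).$$
Hence $|u(x)|+|u(-x)|\le(1+|x|^2)/2$, and
$$1-\|\nu\|_1\ge\tfrac12D(1-|x|^2)>0. \tag{6}$$
This proves holomorphy.

The mass $M=\sum_a\nu(a|s)$ is the same at every state. Since $u(x)+u(-x)=\lambda(1+x^2)/(1+\lambda^2)$,
$$\gamma-M=\frac{D\lambda(\lambda^2-x^2)}{1+\lambda^2}.$$
With $V=V^{\hat\pi}$ we have $A_\nu=R_\nu+\gamma P_\nu V-MV$. Therefore
$$\Phi(\nu)=\rho_0(I-P_\nu)^{-1}\big[R_\nu+(\gamma-M)V\big]-\gamma\rho_0V .$$
Using (6), $\|R_\nu\|_\infty\le1$ and $\|V\|_\infty\le1/q$, we obtain
$$q|\Phi(\nu)|\le\frac{2(1-\lambda)}{1-|x|^2}+\frac{|\lambda^2-x^2|}{1-|x|^2}+1. \tag{7}$$

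Direct calculation gives
$$1-|x|^2=\frac{(1-\lambda^2)(1-|z|^2)}{|1-\lambda z|^2},\qquad \lambda^2-x^2=\frac{(1-\lambda^4)\,z(\theta-z)}{(1-\lambda z)^2}.$$
After multiplication by $1-|z|^2$, the three terms of (7) become
$$\frac{2|1-\lambda z|^2}{1+\lambda},\qquad (1+\lambda^2)|z||\theta-z|,\qquad 1-|z|^2 .$$
Each is at most $2|1-\theta z|$. This follows, respectively, from
$$|1-\lambda z|^2\le(1+\lambda^2)\operatorname{Re}(1-\theta z),\qquad |\theta-z|\le|1-\theta z|,\qquad 1-|z|\le|1-\theta z|.\quad∎$$

**Proof of Theorem 4.1.** Since $\nu(z)-\gamma\hat\pi=O(z)$, equation (3) shows that $h_0,\dots,h_k$ are fixed real linear combinations of the coefficients of the polynomials
$$(m_0,m_1,m_2)\mapsto\hat L_i(m_0\mu_0+m_1\mu_1+m_2\mu_2),\qquad i<k .$$
Each polynomial is homogeneous of a known degree at most $k$. By Lagrange interpolation on the simplex, its coefficients are linear in its values at the stated mixtures. Each mixture is computed state by state from $\pi(\cdot|s)$ and $\hat\pi(\cdot|s)$, so these values are functions of the $k$-view.

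For the error, put $n=k+1$ and
$$\varrho=1-\frac{1-\theta}{2+n(1-\theta)} .$$
Then $\varrho\ge(1+\theta)/2$. Also $1-\varrho\le1/(n+2)$, so $\varrho^{-n}\le e$. Since $h(\theta)=\gamma\Delta$, Cauchy's formula gives
$$\gamma(\Delta-S_k)=\frac1{2\pi \mathrm i}\oint_{|z|=\varrho}\frac{h(z)}{z-\theta}\Big(\frac\theta z\Big)^n dz .$$
On this circle,
$$\frac{|z-\theta|}{|1-\theta z|}\ge\frac{\varrho-\theta}{1-\theta\varrho}\ge\frac13 ,$$
and the mean of $|1-\theta z|^{-2}$ is $(1-\theta^2\varrho^2)^{-1}\le(1-\theta^2)^{-1}$. Lemma A.1 now yields
$$\gamma|\Delta-S_k|\le\frac{18e}{q}\,\theta^n\,\frac{1-\theta^2}{1-\varrho^2}\le\frac{18e}{q}\,\theta^n\big(2+n(1-\theta)\big).$$
Finally, $1-\theta\le\min\{1,2/(1+\kappa)^2\}$ gives $2+n(1-\theta)\le3\chi_k$, and $54e<150$. ∎

### A.3 Lemmas for the lower bounds

In all constructions, $\hat\pi(\cdot|s)=\hat p$ and $\pi(\cdot|s)=p$ at every state.

A *test* $T$ is a finite-state randomized automaton. It reads actions one at a time, stops after $\tau\ge0$ of them, and outputs a sign $\sigma\in\{\pm1\}$. All our tests stop almost surely on independent actions drawn from $\hat p$ or from $p$. For a complex vector $\nu$ with $\|\nu\|_1<1$, define
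$$F_T(\nu)=\sum_{\text{words }w}\mathbb E\big[\sigma\mathbf 1\{\tau=|w|\}\mid\text{input begins with }w\big]\prod_l\nu(w_l).$$
This function is holomorphic and bounded by one, and $F_T(\gamma p)=\mathbb E_p[\gamma^\tau\sigma]$. The test $-T$ reverses the output.

A *payoff* consists of a set $\mathcal A_0$ of actions and numbers $c(a)\in[-1,1]$. Put $\bar c(a)=c(a)$ on $\mathcal A_0$ and $\bar c(a)=c(a)/q$ elsewhere. We require $\sum_a\hat p(a)\bar c(a)=0$.

A test and a payoff define a finite MDP $M_T$:

- The MDP first runs $T$ on the agent's actions, with zero reward.
- When $T$ outputs $\sigma$, the MDP enters a state $y_\sigma$. If $\tau=0$, it starts there.
- At $y_\sigma$, action $a$ earns $\sigma c(a)$. If $a\in\mathcal A_0$, the state is unchanged. Otherwise the MDP enters an absorbing state that pays $\sigma c(a)$ at every step.

**Lemma A.2.** *In $M_T$, for state-independent $\nu$,*
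$$\Phi(\nu)=F_T(\nu)\,\frac{\sum_a\nu(a)\bar c(a)}{1-\nu(\mathcal A_0)} .$$
*In particular,*
$$\Delta=\Gamma\,F_T(\gamma p),\qquad\text{where}\quad\Gamma=\frac{\sum_ap(a)\bar c(a)}{1-\gamma p(\mathcal A_0)}.$$

*Proof.* The condition on the payoff gives $V^{\hat\pi}(y_\sigma)=0$. Hence $Q^{\hat\pi}=0$ at all states of the test. The advantage is $\sigma\bar c(a)$ at $(y_\sigma,a)$ and zero elsewhere. Expand $\Phi=\rho_0\sum_nP_\nu^nA_\nu$ over paths. The part of a path before it reaches $y_\sigma$, together with the sign, contributes $F_T(\nu)$. The loops at $y_\sigma$ contribute $(1-\nu(\mathcal A_0))^{-1}$. The formula for $\Delta$ follows from Lemma 3.1. ∎

Feed $T$ independent actions from $\hat p$, and keep each with probability $q$. Let $W$ be the word of kept actions among the $\tau$ actions read, and put $c_T(w)=\mathbb E[\sigma\mathbf 1\{W=w\}]$. For the empty word,
$$c_T(\varnothing)=\mathbb E_{\hat p}[\gamma^\tau\sigma]=F_T(\gamma\hat p). \tag{8}$$

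**Lemma A.3.** *If $c_T(w)=0$ for all words of length less than $k$, then $M_T$ and $M_{-T}$ have the same $k$-view and opposite gains.*

*Proof.* While the test runs, rewards and action values are zero, so a record depends only on its action. If $|W|\ge k$, the first $k$ records are therefore a function of $W$, whose law is the same in both MDPs.

If $|W|<k$, the remaining records are those of a fresh chain with initial state $y_\sigma$, by the Markov property and the independence of the decisions to keep. On this event, the hypothesis says that $(W,\sigma)$ and $(W,-\sigma)$ have the same law. The views thus agree. The gains are opposite by Lemma A.2. ∎

**Lemma A.4.** *Let $0<\ell<1$, $K=\frac{1+\ell}{1-\ell}$ and $\vartheta=\frac{2\ell}{1+\ell^2}$. There is a real power series $f(x)=\sum_{t\ge0}f_tx^t$ with a zero of order $k$ at $\ell$ such that*
$$f(-\ell)=\vartheta^k,\qquad \sum_t|f_t|\le10\sqrt{1+k/K^2}.$$

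*Proof.* Put $\omega=\frac{1-\ell^2}{1+\ell^2}\le2/K$ and $f=b^kg$, where
$$b(x)=\frac{\ell-x}{1-\ell x},\qquad g(x)=\omega^2\Big(\frac{1-\ell x}{1+\ell x}\Big)^2 .$$
The first two claims follow from $b(\ell)=0$, $b(-\ell)=\vartheta$ and $g(-\ell)=1$.

On $|x|=1$, the Poisson kernel $\mathcal P=(1-\ell^2)/|1+\ell x|^2$ has mean $1$ and maximum $K$. On this circle $|b|=1$, and
$$|g|\le\omega^2K\mathcal P,\qquad |b'g|=\omega^2\mathcal P,\qquad |g'|=\frac{4\ell\omega^2|1-\ell x|}{|1+\ell x|^3}\le\omega^2K^2\mathcal P .$$
Let $N=K+k/K$. Both $|f|$ and $|f'|/N$ are then at most $4\mathcal P/K$, whose mean square is at most $16/K$. By Parseval's identity,
$$\sum_t(1+t^2/N^2)f_t^2\le32/K.$$
Also $\sum_{t\ge0}(1+t^2/N^2)^{-1}\le1+\pi N/2\le3N$. As in Carlson's inequality, Cauchy–Schwarz gives $(\sum_t|f_t|)^2\le96N/K$. ∎

To keep the MDPs finite, we use the following fact (Richter, 1957): *the mean of a bounded random vector in $\mathbb R^d$ is a convex combination of finitely many of its values.*

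**Lemma A.5.** *Suppose a test $T$ has $F_T(\gamma\hat p)=\ell$ and $F_T(\gamma p)=-\ell$, with $\ell,K,\vartheta$ as in Lemma A.4. For every payoff, there are two finite MDPs with the same $k$-view and opposite gains, with*
$$|\Delta|\ge\frac{|\Gamma|\,\vartheta^k}{10\sqrt{1+k/K^2}} .$$

*Proof.* Let $T^t$ run $T$ afresh $t$ times in succession and multiply the outputs. Then $F_{T^t}(\gamma p)=(-\ell)^t$.

The kept word of $T^t$ is the concatenation of the kept words of the independent runs. Sorting by the number $j$ of nonempty pieces and using (8),
$$c_{T^t}(w)=\sum_{j=0}^{|w|}\binom tj\ell^{t-j}\,C_{w,j}. \tag{9}$$
Here $C_{w,j}$ is the sum of $c_T(w^1)\cdots c_T(w^j)$ over all divisions of $w$ into $j$ nonempty consecutive pieces. It does not depend on $t$.

Take $f$ from Lemma A.4 and let $Z=\sum_t|f_t|$. Draw $t$ with probability $|f_t|/Z$. Then
$$\mathbb E\Big[\operatorname{sgn}(f_t)\binom tj\ell^{t-j}\Big]=\frac{f^{(j)}(\ell)}{j!\,Z}=0\quad(j<k),\qquad \mathbb E\big[\operatorname{sgn}(f_t)(-\ell)^t\big]=\frac{\vartheta^k}Z .$$
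These $k+1$ random variables are bounded, so some finitely supported law of $t$ has the same expectations.

Let $U$ draw $t$ from that law and run $\operatorname{sgn}(f_t)T^t$. By (9), $c_U(w)=0$ whenever $|w|<k$. Also $F_U(\gamma p)=\vartheta^k/Z$. Apply Lemmas A.2 and A.3 to $U$. ∎

### A.4 Proof of Theorem 3.2

Take actions $\{0,1\}$ with $\hat p=(1-\delta,\delta)$ and $p=(1,0)$. The test repeats the following round. With probability $\gamma\delta/(1+\gamma\delta)$, it stops and outputs $-1$. Otherwise it reads an action, stops with output $+1$ if the action is $1$, and begins a new round if the action is $0$. Conditioning on the first round gives
$$F_T(\nu)=\frac{\nu(1)-\gamma\delta}{1+\gamma\delta-\nu(0)} .$$

Use the payoff $\mathcal A_0=\{0\}$, $c(0)=\delta/D$ and $c(1)=-q(1-\delta)/D$. It is admissible because $D=\delta+q(1-\delta)$, and it has $\Gamma=B\lambda$. The MDP has one test state, the two states $y_\pm$, and two absorbing states.

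For all small $z$, we have $F_T(\gamma\hat p+zp)=0$. By Lemma A.2 and (3), every $\hat L_i(\pi)$ vanishes. On the other hand, $F_T(\gamma p)=-\lambda$, so $\Delta=-B\lambda^2$. Finally, $\lambda\ge\min(\kappa,1)/3$. ∎

### A.5 Proof of Theorem 4.2 and Corollary 4.3

Take actions $(0,+1,-1)$. For $0<\xi<1/2$, let
$$\hat p=\big(1-\delta,\ \delta(1-\xi),\ \delta\xi\big),\qquad p=\big(1-\delta,\ \delta\xi,\ \delta(1-\xi)\big).$$
Then $\|p-\hat p\|_1\le\epsilon$. The test waits for the first nonzero action and outputs it, so
$$F_T(\gamma\hat p)=-F_T(\gamma p)=\frac{\gamma\delta(1-2\xi)}{1-\gamma(1-\delta)}=(1-2\xi)\lambda .$$
The payoff $\mathcal A_0=\{0\}$, $c=(0,-\xi,1-\xi)$ is admissible and has $\Gamma=(1-2\xi)B\lambda$.

As $\xi\to0$, the bound of Lemma A.5 tends to $B\lambda\theta^k/(10\sqrt{\chi_k})$. Since $\lambda>\theta/2$, a sufficiently small $\xi$ proves Theorem 4.2.

A surrogate takes the same value on both MDPs. Together with Theorem 4.1, this gives
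$$\frac{\theta^{k+1}}{20\sqrt{\chi_k}}\le\frac{\mathcal E_k}{B}\le150\chi_k\theta^{k+1},$$
and hence $\mathcal E_k^{1/k}\to\theta$.

If $\kappa\ge1$, then $\theta\ge3/5$ and $2\le(1+\kappa)^2\ln(1/\theta)\le8/3$. With $y=k/(1+\kappa)^2$ we have $\chi_k\le e^y$, so
$$\tfrac1{40}e^{-4y}\le\mathcal E_k/B\le150\,e^{-y}.$$
This proves the second claim of the corollary. ∎

### A.6 Proof of Theorem 4.4

Take actions $\pm1$ and $d=\epsilon/3$. Let $\hat p$ have mean $d$ and $p$ have mean $-d$. The ratios are $\big(\frac{1+d}{1-d}\big)^{\pm1}$, which lie in $[1-\epsilon,1+\epsilon]$. The payoff $\mathcal A_0=\varnothing$, $c(a)=(d-a)/2$ is admissible and has $\Gamma=d/q$.

Use Wald's sequential test: add up the actions until the sum reaches $\pm N$, and output its sign. Take $N=\lceil\ln(1/q)/(2d)\rceil$. By symmetry, $F_T(\gamma\hat p)=-F_T(\gamma p)=:\ell$, and $\ell<1$.

Under $\hat p$, optional stopping gives $\mathbb E\tau\le N/d$ and
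$$\Pr(\sigma=-1)\le\Big(\frac{1-d}{1+d}\Big)^N\le e^{-2dN}\le q .$$
Since $\gamma^\tau\ge1-q\tau$,
$$1-\ell\le\frac{qN}d+2q\le\frac{q\,(2+\ln(1/q))}{2d^2}\le\frac1{K_0}.$$
Thus $\ell\ge1/2$ and $K=\frac{1+\ell}{1-\ell}\ge\frac32K_0\ge3$. It follows that $k\le\frac49K^2$ and
$$\ln(1/\vartheta)\le\frac2{K^2-1}\le\frac9{4K^2},$$
so $\vartheta^k\ge1/e$. Lemma A.5 gives
$$|\Delta|\ge\frac{\epsilon}{3q}\cdot\frac1{10e\sqrt{13/9}}\ge\frac{\epsilon}{100q}.\quad∎$$

### A.7 Proof of Theorem 4.5

Take actions $\pm1$ and write $p_x(a)=(1+ax)/2$. Let $\hat p=p_0$ and $p=p_\epsilon$. With the payoff $\mathcal A_0=\varnothing$ and $c(a)=a$, Lemma A.2 gives
$$\Phi(\gamma p_x)=\frac{\gamma x}{q}\,F_T(\gamma p_x). \tag{10}$$
By Lemma 3.1, the term of degree $i+1$ in $x$ of (10) is $\gamma\alpha_iL_i(p_x)$. Every state-independent policy is some $p_x$. It therefore suffices to find a test with $F_T(\gamma p_x)=O(x^k)$ and $F_T(\gamma p_\epsilon)\ge1/6$.

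*Realizing damped cosines.* Let $\psi=\arccos\gamma$ and $v=\sqrt{1-\gamma^2}/\gamma$. The test $T_{t,\varphi}$ reads $t$ actions, computes their sum $\Sigma$, and outputs a random sign with mean $\cos(\varphi+\psi\Sigma)$. For $x\in[-1,1]$,
$$F_{T_{t,\varphi}}(\gamma p_x)=\operatorname{Re}\Big[e^{\mathrm i\varphi}\big(\gamma^2+\mathrm i\gamma\sqrt{1-\gamma^2}\,x\big)^t\Big].$$
For $\omega\ge0$, average over a Poisson $t$ with mean $\omega/(\gamma\sqrt{1-\gamma^2})$. The result is
$$e^{-v\omega}\cos(\varphi+\omega x). \tag{11}$$

*The target function.* Define
$$f(x)=\tanh^k\!\Big(\frac{\pi x}{8v}\Big)\exp\Big(-\frac{(x-\epsilon)^2}{8v^2}\Big).$$
On the strip $|\operatorname{Im}x|\le2v$, the first factor is holomorphic and has modulus at most one. Shift the contour in $\hat f(\omega)=\frac1{2\pi}\int f(x)e^{-\mathrm i\omega x}dx$ to $\operatorname{Im}x=-2v$. For $\omega\ge0$ this gives
$$|\hat f(\omega)|\le\frac{v\sqrt{8\pi e}}{2\pi}\,e^{-2v\omega},\qquad\text{so}\qquad Z:=\int_0^\infty2|\hat f(\omega)|e^{v\omega}d\omega\le\sqrt{8e/\pi}<3 .$$
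For real $x$, Fourier inversion reads
$$f(x)=\int_0^\infty2|\hat f(\omega)|\cos\big(\arg\hat f(\omega)+\omega x\big)\,d\omega .$$
By (11), $f/Z$ is thus an average of the functions $F_{T_{t,\varphi}}(\gamma p_x)$ on $[-1,1]$, under a probability law on $(t,\varphi)$.

*Passing to a finite test.* These functions are holomorphic and bounded by one on a common complex neighborhood of $[-1,1]$. Their derivatives of each fixed order at $0$ are therefore uniformly bounded and commute with the average. By Richter's theorem, some finite mixture $T$ of the tests has the same derivatives of orders below $k$ at $0$ as $f/Z$, and the same value at $\epsilon$. In particular, $F_T(\gamma p_x)=O(x^k)$.

Finally, $\tanh y\ge1-2e^{-2y}$ for $y\ge0$, and $\frac{\pi\epsilon}{4v}\ge\frac{\gamma\epsilon}{2\sqrt{1-\gamma}}$. The hypothesis on $k$ gives
$$f(\epsilon)\ge1-2k\,e^{-\pi\epsilon/(4v)}\ge\tfrac12 .$$
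Hence $F_T(\gamma p_\epsilon)=f(\epsilon)/Z\ge1/6$, and (10) gives $\Delta\ge\epsilon/(6q)$. ∎
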